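# ON THE UNDECIDABILITY OF INTERPOLATION BY M♮-CONVEX FUNCTIONS IN THREE CONTINUOUS VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract** Every closed proper M♮-convex function in continuous variables is known to be a limit of polyhedral M♮-convex functions. We ask whether the approximation can be made exact at finitely many rational points. It can for L♮-convex functions, and for closed M♮-convex functions of at most two variables. In these cases linear programming decides whether rational data have an interpolant. We show that the situation changes for M♮-convex functions of three or more variables. Some integer data have a finite-valued M♮-convex interpolant but no polyhedral one. It is undecidable whether given integer data have a closed M♮-convex interpolant, and also whether they have a polyhedral one. On a suitable fixed finite set of integer points, the value vectors of closed M♮-convex functions do not form a semialgebraic set. The proof simulates a two-counter machine inside the conjugate function.

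**Keywords:** Discrete convex analysis, L-convex function, M-convex function, interpolation, undecidability

## 1. Introduction

L-convex and M-convex functions, with their variants called L♮-convex and M♮-convex functions, are the two conjugate classes of discrete convex analysis [8]. They were extended from the integer lattice to polyhedral functions in [10], and to closed convex functions in [11]. Murota [9] proved that the second extension adds only limits. In particular, a closed proper M♮-convex function can be approximated by polyhedral M♮-convex functions uniformly on each compact subset of its effective domain.

This paper asks whether the error can be removed altogether on a finite set. An ordinary convex function that is finite on a finite set agrees there with a polyhedral convex function, and the possible value vectors are described by linear inequalities. For rational sample points, the same holds for L♮-convex functions and for closed M♮-convex functions of at most two variables. These two facts follow readily from the method of [9].

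Our main results concern M♮-convex functions of $n$ variables, for any fixed $n\ge3$.

- Polyhedral interpolation can be impossible, even when the sample points and values are integers.
- No algorithm decides whether integer data have a closed M♮-convex interpolant. The same is true of polyhedral interpolants.
- For a certain fixed finite set of sample points, no finite Boolean combination of polynomial inequalities describes the values that a closed M♮-convex function can take.

Interpolation has been studied for other classes under the name of partial function extension. Seshadhri and Vondrák [14] treat submodular set functions. Bhaskar and Kumar [1] treat several classes, including convex functions on $\mathbb R^n$, for which the problem is solvable in polynomial time. Chambers, Echenique and Shmaya [2] give a finite test of the related gross substitutes property for demand data on two goods. Undecidability is known for representability of matroids by subspace arrangements [5], where the ground set is part of the input, and has recently been shown for recognition of volume polynomials [3]. We know of no earlier study of the interpolation problem considered here.

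The source of the difficulty is visible in [9]. Sampling on a grid preserves L♮-convexity but not M♮-convexity, so an M♮-convex function $f$ is approximated there by sampling its conjugate. This reproduces $f(x)$ if $f$ has a subgradient at $x$ on the grid. We show that, in three variables, integer data can force subgradients to be irrational. They can also force the second derivatives of the conjugate along certain segments, which are measures, to be sums or irrational rotations of one another. The atoms of these measures then record the run of a two-counter machine.

Two ingredients come from elsewhere. Storing a counter as a multiple of an irrational number is an idea used for ray tracing by Reif, Tygar and Yoshida [12]. Our two-dimensional building blocks were suggested by the hives and honeycombs of Knutson and Tao [4].

Section 2 collects the tools. Section 3 treats L♮-convex functions (Theorem 3.1). Section 4 treats M♮-convex functions, with the positive cases in Theorem 4.1 and the main results in Theorems 4.2, 4.3 and 4.4.

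## 2. Preliminaries

We follow [13] for convex analysis. We write $\chi_i$ for the $i$-th unit vector, $\chi_0=\mathbf 0$, and $\chi_I=\sum_{i\in I}\chi_i$. A function given on a box is understood to be $+\infty$ outside it. A *data set* is a nonempty finite set $D\subset\mathbb R^n\times\mathbb R$. An *interpolant* of $D$ is a function $f$ with $f(x)=v$ for all $(x,v)\in D$.

### 2.1. L-convex and M-convex functions

**Definition 2.1.** A convex function $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *L♮-convex* if
$$g(p)+g(q)\ge g((p-\lambda\mathbf 1)\vee q)+g(p\wedge(q+\lambda\mathbf 1))\tag{2.1}$$
for all $p,q$ and all $\lambda\ge0$. A function on $\mathbb Z^n$ is L♮-convex if (2.1) holds for integral $p,q$ and integral $\lambda\ge0$.

**Definition 2.2.** A convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *M♮-convex* if, whenever $x,y\in\operatorname{dom}f$ and $x_i>y_i$, there is an index $j$, with $j=0$ or $x_j<y_j$, such that
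$$f(x)+f(y)\ge f(x-\lambda(\chi_i-\chi_j))+f(y+\lambda(\chi_i-\chi_j))$$
for all sufficiently small $\lambda\ge0$.

Both classes on $\mathbb R^n$ are preserved when the argument or the value is multiplied by a positive constant.

**Theorem 2.1** ([8, Chapter 7], [7, Theorem 2.8]).

(1) *The convex closure of an L♮-convex function on $\mathbb Z^n$ with nonempty bounded effective domain is a polyhedral L♮-convex extension of that function.*

(2) *Let $g$ be a function on $\mathbb Z^n$ whose effective domain is an integer box. Then $g$ is L♮-convex if and only if*
$$g(p)+g(q)\ge g\left(\left\lceil\tfrac{p+q}2\right\rceil\right)+g\left(\left\lfloor\tfrac{p+q}2\right\rfloor\right)\tag{2.2}$$
*for all $p,q$. It is equivalent to require (2.2) only for $\|p-q\|_\infty\le2$.*

### 2.2. Conjugacy

The conjugate of $f$ is $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$.

**Theorem 2.2** ([11, Theorem 1.1], [10, Theorem 5.1]). *Conjugation gives mutually inverse bijections between closed proper M♮-convex functions and closed proper L♮-convex functions. Polyhedral functions correspond to polyhedral functions.*

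### 2.3. Increments and gluing

**Lemma 2.3.** *A real-valued function $g$ on a box satisfies (2.1) if and only if*
$$g(p+d)-g(p)\le g(p+w+d)-g(p+w)\tag{2.3}$$
*whenever the four points lie in the box, $d\ge\mathbf 0$, and $w_i=\max(0,w_1,\dots,w_n)$ for every $i$ with $d_i>0$.*

*Proof.* Inequality (2.3) is (2.1) for the pair $(p+w+d,\,p)$ with $\lambda=\max(0,w_1,\dots,w_n)$. Conversely, (2.1) is (2.3) at the base point $q$ with $d=(p-q-\lambda\mathbf 1)\vee\mathbf 0$ and $w=(p-q)\wedge\lambda\mathbf 1$. □

Let $\kappa$ be the piecewise-linear function on $\mathbb R$ that interpolates $t^2$ at the integers. A *unit cube* is a set $z+[0,1]^3$ with $z\in\mathbb Z^3$.

**Lemma 2.4.** *Let $B\subset\mathbb R^3$ be a full-dimensional box with integer corners. Suppose that $G:B\to\mathbb R$ satisfies (2.1) on each unit cube in $B$, and that $|G(p)-G(q)|\le M\|p-q\|_1$. If $N\ge3M$, then*
$$g(p)=G(p)+N\sum_{i=1}^3\kappa(p_i)\qquad(p\in B)\tag{2.4}$$
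*is a closed proper L♮-convex function.*

*Proof.* Let $h=1/k$ for a positive integer $k$. We check (2.2), with rounding in the lattice $h\mathbb Z^3$, for lattice points $p,q\in B$ with $\|p-q\|_\infty\le2h$.

If $p,q$ lie in a common unit cube, the inequality follows from Theorem 2.1(2), since $g-G$ is affine there. Otherwise $\{p_i,q_i\}=\{m-h,m+h\}$ for some $i$ and some integer $m$. The term $N\kappa(p_i)$ then contributes $2Nh$ to the left side minus the right side of (2.2). The other terms in $\kappa$ contribute nonnegative amounts, and $G$ contributes at least $-6Mh$.

Thus $g$ is L♮-convex on every such lattice. This gives (2.1) and midpoint convexity for rational arguments, and continuity completes the proof. □

## 3. Interpolation by L-convex Functions

### 3.1. Theorem

**Theorem 3.1.** *Let $\Omega\subset\mathbb Q^n$ be a nonempty finite set.*

(1) *Every L♮-convex function that is finite on $\Omega$ agrees on $\Omega$ with a polyhedral L♮-convex function.*

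(2) *The restrictions of these functions to $\Omega$ form a rational polyhedral cone in $\mathbb R^\Omega$, which can be computed from $\Omega$.*

### 3.2. Proof

We use the sampling argument of [9]. After scaling, assume $\Omega\subset\mathbb Z^n$. Let $\overline\Omega$ be the closure of $\Omega$ under the operations $(p-\lambda\mathbf 1)\vee q$ and $p\wedge(q+\lambda\mathbf 1)$ with integers $\lambda\ge0$. It lies in the bounding box of $\Omega$, so it is finite and computable.

An L♮-convex function that is finite on $\Omega$ is finite on $\overline\Omega$. Its values there satisfy the finitely many homogeneous linear inequalities given by (2.1) with integral $\lambda$. Conversely, by Theorem 2.1(1), the convex closure of any solution of these inequalities is a polyhedral L♮-convex extension of that solution. This proves (1). Projecting the solution cone to $\mathbb R^\Omega$ proves (2). □

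## 4. Interpolation by M-convex Functions

### 4.1. Theorems

For a nonempty finite set $\Omega\subset\mathbb R^n$, let $V(\Omega)\subseteq\mathbb R^\Omega$ consist of the restrictions to $\Omega$ of the closed proper M♮-convex functions that are finite on $\Omega$.

**Theorem 4.1.**

(1) *If $n\le2$ and $\Omega\subset\mathbb Q^n$, then $V(\Omega)$ is a rational polyhedral cone computable from $\Omega$. Each of its members is the restriction of a polyhedral M♮-convex function.*

(2) *For any $n$, a closed proper M♮-convex function that has a rational subgradient at each point of $\Omega$ agrees on $\Omega$ with a polyhedral M♮-convex function.*

*Proof.* See Section 4.2.1. □

In the next three theorems, $n\ge3$ is fixed. They are proved in Section 4.2.6.

**Theorem 4.2.** *There is a data set $D\subset\mathbb Z^n\times\mathbb Z$ that has an M♮-convex interpolant $f:\mathbb R^n\to\mathbb R$ but no polyhedral M♮-convex interpolant.*

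**Theorem 4.3.** *There is no algorithm that halts on every data set $D\subset\mathbb Z^n\times\mathbb Z$ and*

- *answers "yes" whenever $D$ has a polyhedral M♮-convex interpolant,*
- *answers "no" whenever $D$ has no closed proper M♮-convex interpolant.*

*In particular, the existence of an interpolant of either kind is undecidable.*

**Theorem 4.4.** *There is a finite set $\Omega\subset\mathbb Z^n$ such that $V(\Omega)$ is not semialgebraic and membership of integer vectors in $V(\Omega)$ is undecidable.*

**Remark 4.1.** By [9, Theorem 4.2], polyhedral M♮-convex functions fit the data of Theorem 4.2 with arbitrarily small error. Hence their value vectors on a finite set need not form a closed set.

**Remark 4.2.** For integer data with a polyhedral M♮-convex interpolant, no computable function of the data bounds the number of linear inequalities needed to describe the epigraph of one. Indeed, the existence of an interpolant described by $k$ inequalities is a first-order sentence over the reals, which is decidable [15]. A computable bound would therefore contradict Theorem 4.3.

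**Remark 4.3.** Under the usual identification $x\mapsto(-\sum_ix_i,\,x)$, Theorems 4.2–4.4 hold for M-convex functions of four or more variables.

### 4.2. Proofs

After proving Theorem 4.1, we construct the following reductions, beginning with the last:
$$\text{counter machine}\ \to\ \text{array system}\ \to\ \text{profile system}\ \to\ \text{data set}.$$

#### 4.2.1. Proof of Theorem 4.1

(1) For $n=1$, both notions coincide with convexity. For $n=2$, put $\check f(p)=f(p_1,-p_2)$.

A proper polyhedral convex function is M♮-convex (L♮-convex) exactly when all nonempty minimizer sets of its linear perturbations are M♮-convex (L♮-convex) polyhedra [8, 10]. In the plane, these are the polyhedra given by bounds on $x_1,x_2,x_1+x_2$ and on $p_1,p_2,p_1-p_2$, respectively. Hence a polyhedral $f$ is M♮-convex if and only if $\check f$ is L♮-convex.

Now let $f$ be closed proper M♮-convex, and put $g=f^\bullet$. By [9, Lemma 3.6], there is a nonincreasing sequence of polyhedral L♮-convex functions $g_k\ge g$ converging to $g$ on $\operatorname{ri}(\operatorname{dom}g)$. The supremum defining $g^\bullet$ may be restricted to this set [13, Corollary 12.2.2]. Therefore
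$$\lim_kg_k^\bullet(x)=\sup_p\{\langle p,x\rangle-\inf_kg_k(p)\}=f(x)\qquad(x\in\mathbb R^2).$$
Thus $\check f$ is a pointwise limit of L♮-convex functions, and so it is L♮-convex. Apply Theorem 3.1 and reflect back.

(2) Let $p^x$ be a rational subgradient of $f$ at $x\in\Omega$. Apply the construction of Section 3.2 to $g=f^\bullet$ and the points $p^x$. It gives a polyhedral L♮-convex $\hat g\ge g$ with $\hat g(p^x)=g(p^x)$. Then $\hat g^\bullet$ is polyhedral M♮-convex, and
$$f(x)\ge\hat g^\bullet(x)\ge\langle p^x,x\rangle-g(p^x)=f(x)\qquad(x\in\Omega).\qquad\square$$

#### 4.2.2. Profile systems

A *profile* is a Lipschitz convex function $\varphi$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$. The map $\varphi\mapsto\mu_\varphi=\varphi''$ is an additive bijection onto the finite nonnegative measures on $(0,1)$. Put
$$a(\varphi)=-\varphi'(0+),\qquad b(\varphi)=\varphi'(1-),\qquad\operatorname{dep}(\varphi)=-\min\varphi.$$
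The functionals $a$ and $b$ are additive. Their sum is the total mass of $\mu_\varphi$, which we call the *mass* of $\varphi$.

With $\varphi^\bullet(s)=\max_{0\le t\le1}\{st-\varphi(t)\}$ and $s\ge0$, we have
$$a(\varphi)\le s\iff\varphi^\bullet(-s)=0,\qquad b(\varphi)\le s\iff\varphi^\bullet(s)=s,\qquad\operatorname{dep}(\varphi)=\varphi^\bullet(0).\tag{4.1}$$
In particular, $\varphi^\bullet(0)=0$ means $\varphi=0$.

**Definition 4.1.** A *profile system* consists of finitely many unknown profiles and finitely many constraints of three kinds.

- [Test]: $X^\bullet(s)=v$, where $s$ and $v$ are given rational numbers.
- [Sum]: $Z=X+Y$, where $X,Y,Z$ are distinct unknowns.
- [Hive]: $\operatorname{Hive}(P,Q,R)$, which requires an L♮-convex function $H$ on $[0,1]^2$ with
$$H(t,0)=P(t)+t,\quad H(0,t)=Q(t),\quad H(1,t)=R(t)+1-t,\quad H(t,1)=0.\tag{4.2}$$

A solution is *bounded* if every unknown has mass at most $25$. It is *polyhedral* if all its profiles are polyhedral and all the functions $H$ can be chosen polyhedral.

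We use some abbreviations. A zero unknown $O$ is obtained from a test, and a copy of $X$ from $X'=X+O$. By introducing partial sums, we may test or equate arbitrary finite sums of unknowns. With a slack unknown, we may also require $X\preceq Y$, meaning $\mu_X\le\mu_Y$. The masses of these auxiliary unknowns do not exceed those of the sums involved. Using copies, we assume that each unknown is tested at most once.

For $p\le q$, the *profile of a function $G$ on the segment from $p$ to $q$* means
$$t\mapsto G((1-t)p+tq)-(1-t)G(p)-tG(q).$$
The *defect* of a function $H$ on $[0,1]^2$ is $H(1,0)+H(0,1)-H(0,0)-H(1,1)$. In the next lemma, "bottom" denotes the profile on the bottom side, and so on. The diagonal runs from $(0,0)$ to $(1,1)$.

**Lemma 4.5.** *Let $H:[0,1]^2\to\mathbb R$ be L♮-convex.*

(1) *If the defect is zero, then top = bottom, right = left, and diagonal = bottom + left.*

(2) *If right = 0, then diagonal = bottom. If top = 0, then diagonal = left. If bottom = 0, then diagonal = right.*

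*Proof.* (1) Defects of subrectangles are nonnegative by submodularity, and they add up under subdivision. Hence they all vanish, and $H$ is separable.

(2) Lemma 2.3 gives
$$H(1,t)-H(1,0)\le H(t,t)-H(t,0)\le H(1,1)-H(1,1-t),$$
$$H(1-t,0)-H(0,0)\le H(1,t)-H(t,t)\le H(1,0)-H(t,0).$$
If right = 0, the outer terms of the first line are the same affine function of $t$. If bottom = 0, this holds for the second line. The assertion for top = 0 follows from that for right = 0 by symmetry. □

If $G$ is L♮-convex on $z+[0,1]^3$ and $I,J$ are disjoint nonempty index sets, then $G(z+u_1\chi_I+u_2\chi_J)$ is L♮-convex in $u$, directly by (2.1). Thus Lemma 4.5 applies to these sections as well as to the faces of the cube.

#### 4.2.3. From profile systems to data sets

**Proposition 4.6.** *From a profile system $\Sigma$ one can compute a data set $D(\Sigma)\subset\mathbb Z^3\times\mathbb Q$ with the following properties.*

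(1) *If $D(\Sigma)$ has a closed proper M♮-convex interpolant $f$, then $\Sigma$ has a solution. Its profiles are polyhedral if $f$ is polyhedral.*

(2) *If $\Sigma$ has a bounded solution, then $D(\Sigma)$ has a finite-valued M♮-convex interpolant. It is polyhedral if the solution is polyhedral.*

(3) *The sample points are distinct and do not depend on the right-hand sides $v$ of the tests. The sample values are affine functions of these right-hand sides.*

*Proof.* **Step 1: the layout.** We work in a box $B=[0,m_1]\times[0,m_2]\times[0,1]$, divided into unit cubes. Its lower and upper faces are the *floor* and the *ceiling*, and edges parallel to $\chi_3$ are *posts*. The floor is divided into columns $i\le p_1\le i+1$ and rows $j\le p_2\le j+1$. The *edges of a column* are those parallel to $\chi_1$, and the *edges of a row* are those parallel to $\chi_2$. A floor square is named by its lower left corner.

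Make a list of *blocks*: first a bus for each unknown, then a block for each sum or hive constraint, and finally a second bus for each unknown. In this order, give each block its own consecutive columns and rows, followed by one spare column and one spare row. Label the edges of spare columns and rows by $0$. Label the other floor edges as follows.

- A *bus* for $X$ has one column and one row, both labelled $X$ throughout.
- The block for $\operatorname{Hive}(P,Q,R)$ has one column and one row, which meet in the *hive square*. The column is labelled $P$ up to and including the bottom side of this square, and $0$ afterwards. The row is labelled $Q$ up to and including its left side, and $R$ afterwards.
- The block for $Z=X+Y$ has columns $0,1$ and rows $0,1,2$, in local numbering. Its square $(0,0)$ is the *turning square*. Column $0$ and row $0$ are labelled $0$ up to and including the bottom and left sides of this square, and $X$ afterwards. Column $1$ is labelled $Z$, row $1$ is labelled $Y$, and row $2$ is labelled $X$.

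All floor squares other than hive and turning squares are called *plain*. Their opposite sides have equal labels. A *link* is a square in the column or row of a bus whose four sides carry the same unknown.

Label the post at the lower left corner of each link by the unknown of the link. In each sum block, label five posts as follows.

| Position | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ | $(0,2)$ |
|---|---|---|---|---|---|
| Label | $Z$ | $Z$ | $Z$ | $Y$ | $X$ |

All other posts receive $0$. Adjacent columns, or adjacent rows, never carry the same unknown, so no two links share a side. In view of the spare columns and rows, it follows that the posts at the lower right and upper left corners of a link are labelled $0$. So are all four posts of a hive square.

The ceiling edge above a floor edge from $z$ to $z'$, where $z\le z'$, receives the label
$$(\text{floor label})+(\text{label of the post at }z')-(\text{label of the post at }z).\tag{4.3}$$
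The two ceiling edges leaving the labelled post of a link receive $0$. In a sum block, ten ceiling edges leave the five labelled posts. The one from $(1,1)$ to $(2,1)$ receives $Z-Y$, which we rewrite as $X$. The other nine receive either $0$ or $X+Y-Z$, which we rewrite as $0$. Every label is now a sum of at most two unknowns.

Put $\Delta_{ij}=0$, $1$ or $100$ according as the square $(i,j)$ is plain, a hive square or a turning square. For $z\in B\cap\mathbb Z^3$, define
$$\rho(z)=-\sum_{i<z_1,\ j<z_2}\Delta_{ij}-100\,z_3(z_1+1)(z_2+1).$$
The defect of $\rho$ is $\Delta_{ij}$ on the floor square $(i,j)$. It is at least $100$ on every face of a unit cube that is not in the floor.

An *edge test* $(e,s,v)$ requires the profile $\varphi_e$ on the edge $e$ to satisfy $\varphi_e^\bullet(s)=v$. We impose $(e,0,0)$ on every edge labelled $0$. For each test $X^\bullet(s)=v$ of $\Sigma$, we impose $(e,s,v)$ on one floor edge of a bus for $X$.

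**Step 2: the data.** Let $M$ be $50$ plus the largest absolute difference of $\rho$ along an edge. For an edge test $(e,s,v)$, with $e$ running from $z$ to $z+\chi_i$, put
$$\sigma=\rho(z+\chi_i)-\rho(z)+s.$$
Let $N$ be the least integer with $N\ge3M+|\sigma|+2$ for all edge tests, and define
$$\ell_z(x)=\langle x,z\rangle-N\|z\|_2^2-\rho(z),\qquad x^e=2Nz+(N+\sigma)\chi_i.$$
For all vertices $z$ and all edge tests, respectively, prescribe
$$f(2Nz+y)=\ell_z(2Nz+y)\qquad(y=\mathbf 0,\pm\chi_1,\pm\chi_2,\pm\chi_3),\tag{4.4}$$
$$f(x^e+y)=\ell_z(x^e+y)+v\qquad(y=\mathbf 0\text{ or }y=\pm\chi_j,\ j\ne i).\tag{4.5}$$
Since $|\sigma|\le N-2$, the sample points are distinct, and (3) is clear. The set $D(\Sigma)$ is obtained by multiplying the sample points by a common denominator. This does not affect (1) or (2), so we work with (4.4) and (4.5) as written.

We shall use the following identity. If $g$ and $G$ are related by (2.4), $G=\rho$ at the vertices, and $G$ has profile $\varphi_e$ on $e$, then
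$$\langle x,z+t\chi_i\rangle-g(z+t\chi_i)=\ell_z(x)+st-\varphi_e(t)\qquad(0\le t\le1)\tag{4.6}$$
for each point $x=x^e+y$ in (4.5).

**Step 3: proof of (1).** Let $g=f^\bullet$, which is L♮-convex by Theorem 2.2. By (4.4), the point $2Nz$ is interior to $\operatorname{dom}f$, and the only subgradient of $f$ there is $z$. Hence
$$g(z)=N\|z\|_2^2+\rho(z),\qquad 2Nz\in\partial g(z).$$
Thus $g$ is finite on $B$. Define $G$ by (2.4). It is L♮-convex on every unit cube and equals $\rho$ at the vertices. Its edge profiles are Lipschitz because $g$ has subgradients at the vertices. They are polyhedral if $f$ is polyhedral.

The point $x^e$ lies strictly between $2Nz$ and $2N(z+\chi_i)$, so $f$ has a subgradient $p$ there. By (4.5), $p_j=z_j$ for $j\ne i$. Monotonicity of $\partial f$ gives $z_i\le p_i\le z_i+1$. Therefore the supremum defining $f(x^e)=g^\bullet(x^e)$ is attained on $e$. By (4.6), $G$ passes every edge test.

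We claim that all floor edges labelled by an unknown $X$ have the same profile. By Lemma 4.5(1), profiles do not change across plain squares. At a link, consider the two vertical faces over its bottom and left sides. Each has top = right = 0. By Lemma 4.5(2), both floor edges have the profile of their common post. Every stretch of a column or row labelled $X$ in a constraint block extends to the boundary of the floor, so it crosses one of the two buses for $X$ at a link. The columns and rows of these buses also cross each other at links. This proves the claim.

Assign this common profile to $X$. The tests of $\Sigma$ hold. On a hive square, $G$ has defect $1$ and top = 0, so subtracting an affine function gives (4.2).

It remains to check a sum block. We apply Lemma 4.5 repeatedly.

1. The floor square $(0,1)$ is plain, so its diagonal has profile $X+Y$.
2. The ceiling square above it has bottom = right = 0, so its diagonal has profile $0$.
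3. Consider the vertical section through these two diagonals. Its top and its right side, the post at $(1,2)$, have profile $0$. Hence the post at $(0,1)$ has profile $X+Y$.
4. The vertical faces over the edges from $(0,0)$ to $(0,1)$ and from $(0,0)$ to $(1,0)$ have top = bottom = 0. Hence the posts at $(0,0)$ and $(1,0)$ also have profile $X+Y$.
5. The vertical face over the edge from $(1,0)$ to $(2,0)$ has top = right = 0, bottom $Z$ and left $X+Y$. Hence $Z=X+Y$.

**Step 4: proof of (2).** Substitute a bounded solution into the labels. Each edge $e$ receives a profile $\varphi_e$ with $|\varphi_e'|\le50$. For $e$ running from $z$ to $z+\chi_i$, put
$$\gamma_e(t)=t\,(\rho(z+\chi_i)-\rho(z))+\varphi_e(t).$$
Consider a unit cube $z+[0,1]^3$ that is not over a hive square. On each of its faces, with primes denoting right derivatives,
$$\gamma_{\rm bottom}+\gamma_{\rm right}=\gamma_{\rm left}+\gamma_{\rm top},\qquad\gamma_{\rm top}'\le\gamma_{\rm bottom}',\qquad\gamma_{\rm right}'\le\gamma_{\rm left}'.\tag{4.7}$$
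The equation follows from the floor labels and (4.3). The inequalities are equalities on plain squares, and they hold on the other faces because the defect is at least $100$.

For $u\in[0,1]^3$, choose a permutation $\pi$ with $u_{\pi(1)}\ge u_{\pi(2)}\ge u_{\pi(3)}$. Let $e_1,e_2,e_3$ be the edge path from $z$ in the directions $\chi_{\pi(1)},\chi_{\pi(2)},\chi_{\pi(3)}$. Define
$$G(z+u)=\rho(z)+\sum_{k=1}^3\gamma_{e_k}(u_{\pi(k)}).\tag{4.8}$$
By the equation in (4.7), the value does not depend on how ties are broken. The restriction to a face is given by the same formula in two variables.

The right partial derivative of (4.8) in $u_i$ is $\gamma_e'(u_i)$. Here $e$ is the edge in direction $\chi_i$ that starts at $z+\chi_J$, where $J=\{j\mid u_j>u_i\}$. If $w_i=\max(0,w_1,w_2,w_3)$, then replacing $u$ by $u+w$ does not decrease $u_i$ and does not enlarge $J$. By convexity of the $\gamma_e$ and by (4.7), this derivative does not decrease. Integrating along a coordinatewise increasing path from $p$ to $p+d$, and along its translate by $w$, gives (2.3). Thus $G$ satisfies (2.1) on the cube.

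On a cube over a hive square, put
$$G(z+u)=H(u_1,u_2)+G_0(u).$$
Here $G_0$ is given by (4.8) with zero profiles and vertex values $\rho(z+u)-H(u_1,u_2)$. These values have nonnegative defect on every face, so both summands satisfy (2.1). The posts of this cube have label $0$, and its ceiling and floor labels coincide. Hence $G$ agrees with the two-variable form of (4.8) on its four vertical faces.

The definitions on neighbouring cubes therefore agree. By (2.3), an increment of $G$ in a coordinate direction within a cube lies between the corresponding increments on two parallel edges. Hence $G$ is $M$-Lipschitz in the $\ell_1$-norm. By Lemma 2.4, the function $g$ of (2.4) is closed proper L♮-convex. Its effective domain is bounded, so $f=g^\bullet$ is a finite-valued M♮-convex function. Both are polyhedral if the solution is.

Finally, consider maximizing $\langle x,p\rangle-g(p)$ over $B$ at a sample point $x$. If $|x_j-2Nz_j|\le1$, then $x_jp_j-N\kappa(p_j)$ decreases at rate at least $N-1\ge M$ as $p_j$ moves away from $z_j$. If $x_i=(2z_i+1)N+\sigma$, the corresponding term decreases at rate at least $2N-|\sigma|\ge M$ as $p_i$ moves away from $[z_i,z_i+1]$. The maximum is thus attained at $z$ for the points in (4.4), and on $e$ for those in (4.5). The profiles $\varphi_e$ pass all edge tests, so (4.6) shows that $f$ has the prescribed values. □

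#### 4.2.4. Irrational rotations

We begin with an elementary bound. If $a(\varphi)\le a_0$ and $b(\varphi)\le b_0$, where $a_0+b_0>0$, then $\varphi(t)\ge\max(-a_0t,\,-b_0(1-t))$. Hence
$$\operatorname{dep}(\varphi)\le\frac{a_0b_0}{a_0+b_0}.\tag{4.9}$$
If equality holds and $a_0b_0>0$, convexity forces $\varphi$ to equal this lower bound. Then $\mu_\varphi$ is a single atom of mass $a_0+b_0$ at $b_0/(a_0+b_0)$.

Let $U_\theta$ be the profile whose measure is an atom of mass $10$ at $\theta$. Thus $a(U_\theta)=10(1-\theta)$ and $b(U_\theta)=10\theta$. Put
$$\alpha_r=\frac{5+\sqrt{r^2+1}}{10}\qquad(r=1,2).$$
The four numbers $\alpha_r$ and $1-\alpha_r$ lie in $(1/5,4/5)$.

**Lemma 4.7.** *For $r\in\{1,2\}$, the following system has a unique solution. It is bounded and polyhedral, and it has $T=U_{1/2}$, $U=U_{\alpha_r}$ and $U'=U_{1-\alpha_r}$.*
$$\begin{aligned}
&a(T)\le5,&&b(T)\le5,&&\operatorname{dep}(T)=5/2,\qquad K+K'=T,\\
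&a(U+K)\le5,&&b(U+K')\le10,&&\operatorname{dep}(U)=(24-r^2)/10,\\
&a(U'+K')\le10,&&b(U'+K)\le5,&&\operatorname{dep}(U')=(24-r^2)/10,\\
&a(W+K')\le4+r,&&b(W+K')\le6+r,&&\operatorname{dep}(W)=r.
\end{aligned}$$

*Proof.* By (4.1), this is a profile system. The first line gives $T=U_{1/2}$. Hence $K=(k/5)T$ for some $k\in[0,5]$, with $a(K)=b(K)=k$ and $a(K')=b(K')=5-k$.

The second line says $a(U)\le5-k$ and $b(U)\le5+k$. By (4.9), $24-r^2\le25-k^2$, that is, $k^2\le r^2+1$.

The fourth line says $a(W)\le k+r-1$ and $b(W)\le k+r+1$. By (4.9), $2r(k+r)\le(k+r)^2-1$, that is, $k^2\ge r^2+1$.

Thus $k=\sqrt{r^2+1}$, and equality holds in (4.9) for $U$, $U'$ and $W$. This determines them, and the resulting profiles satisfy all the constraints. Every sum involved has mass at most $20$. □

We include both systems in all that follows, and use $U_{1/2}$, $U_{\alpha_r}$ and $U_{1-\alpha_r}$ as constants. Let $\alpha$ be one of the numbers $\alpha_r$, $1-\alpha_r$, and put $\theta=1-\alpha$. Write $\operatorname{Shift}_\alpha(Q,Q^*)$ for the following constraints, in which $P,R,R',E$ are new unknowns:
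$$\operatorname{Hive}(P,Q,R),\quad R+R'=U_\theta,\quad b(Q+R'+U_\alpha)\le9,\quad E\preceq U_\alpha,\quad P=Q^*+E.\tag{4.10}$$

**Lemma 4.8.**

(1) *In every solution of (4.10),*
$$\mu_Q((\theta,1))=0,\qquad\mu_{Q^*}((0,\alpha))=0,\qquad\mu_{Q^*}(\{t+\alpha\})=\mu_Q(\{t\})\quad(0<t<\theta).$$

(2) *Suppose that $\mu_Q$ is concentrated on $(0,\theta)$ and has mass at most $1$, and that $\mu_{Q^*}$ is its translate by $\alpha$. Then $Q,Q^*$ extend to a bounded solution of (4.10), which is polyhedral if $Q$ is.*

*Proof.* (1) The measure $\mu_R$ is concentrated at $\theta$. Since $b(U_\theta)+b(U_\alpha)=10$, we have $b(R)\ge b(Q)+1$. Let $H$ satisfy (4.2). For $\theta\le t\le1$,
$$H(1,t)=-(b(R)-1)(1-t)\le-b(Q)(1-t)\le Q(t)=H(0,t).$$
On the other hand, $H$ is nondecreasing in its first variable, by (2.3) and $H(\cdot,1)=0$. Therefore $H(\cdot,t)$ is constant for $t\ge\theta$, and $Q$ is affine on $[\theta,1]$.

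For $0\le t\le\theta$, Lemma 2.3 gives
$$0\le H(\alpha+t,t)-H(0,t)\le H(1,\theta)-H(\theta-t,\theta)=0,$$
$$H(1,t)-H(1,0)\le H(\alpha+t,t)-H(\alpha+t,0)\le H(1,\theta)-H(1,\theta-t).$$
Both outer terms of the second line equal $-ct$, where $-c$ is the slope of $H(1,\cdot)$ on $[0,\theta]$. Hence $H(\alpha+t,0)=Q(t)+ct$. The case $t=0$ and monotonicity show that $H(\cdot,0)$ vanishes on $[0,\alpha]$.

This proves the assertions with $P$ in place of $Q^*$. The measures $\mu_P$ and $\mu_{Q^*}$ can differ only at $\alpha$, so (1) follows.

(2) Put $c=(1-Q(\theta))/\theta$. Since $c\ge1\ge a(Q)$, the function $\psi(t)=Q(t)+ct$ is convex and nondecreasing. Define
$$H(u)=\psi(m(u))-cu_2,\qquad m(u)=\max(u_1-\alpha,\,u_2).$$
This function is convex. Moreover,
$$m((p-\lambda\mathbf 1)\vee q)=\max(m(p)-\lambda,\,m(q)),\qquad m(p\wedge(q+\lambda\mathbf 1))\le\min(m(p),\,m(q)+\lambda).$$
The two right-hand sides lie between $m(p)$ and $m(q)$, and their sum is $m(p)+m(q)$. Hence $H$ satisfies (2.1).

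We have $H(0,t)=Q(t)$, $H(t,1)=0$ and $H(1,0)=1$. Define $P$ and $R$ by (4.2). Then $\mu_R$ is concentrated at $\theta$, and
$$b(R)=b(Q)+1\le2\le b(U_\theta).$$
So $R'=U_\theta-R$ is a profile, and $b(Q+R'+U_\alpha)=9$.

The measure of $E=P-Q^*$ is an atom of mass $c-a(Q)\ge0$ at $\alpha$. Since $a(E)\le a(P)=1\le a(U_\alpha)$, we have $E\preceq U_\alpha$. Every sum in (4.10) has mass at most $21$, and all the functions are polyhedral if $Q$ is. □

An *array* is a summable function $A:\mathbb Z^2\to[0,\infty)$, and its *mass* is the sum of its values. Let $\iota$ be the indicator of the origin, and put $(S_rA)(c)=A(c-\chi_r)$ for $r=1,2$.

An *array system* is a finite system of equations and inequalities in unknown arrays. Each side is a finite sum of terms $A$, $S_rA$ and $\eta\iota$, with rational $0<\eta\le1$. A solution is *small* if every side has mass at most $1$.

**Proposition 4.9.** *From an array system $\mathcal A$ one can compute a profile system $\Sigma(\mathcal A)$ with the following properties.*

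(1) *Every solution of $\Sigma(\mathcal A)$ gives a solution of $\mathcal A$, which is finitely supported if the profiles are polyhedral.*

(2) *Every small solution of $\mathcal A$ gives a bounded solution of $\Sigma(\mathcal A)$, which is polyhedral if the arrays are finitely supported.*

(3) *The coefficients $\eta$ enter only as right-hand sides $\eta/4$ of tests.*

*Proof.* For $c\in\mathbb Z^2$, let $\omega(c)$ be the fractional part of $\frac12+c_1\alpha_1+c_2\alpha_2$. Since $1,\sqrt2,\sqrt5$ are linearly independent over $\mathbb Q$, the map $\omega$ is injective and never equals $0$. Consequently it never equals $1-\alpha_r$.

Replace each unknown array by an unknown profile, and replace $\le$ by $\preceq$. Replace a term $\eta\iota$ by a new unknown $C$ with $C\preceq U_{1/2}$ and $\operatorname{dep}(C)=\eta/4$. These constraints say that $\mu_C$ is an atom of mass $\eta$ at $\omega(\mathbf 0)=1/2$. If $X$ represents $A$, replace $S_rA$ by a new unknown $Y$ subject to
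$$X=X_1+X_2,\quad Y=Y_1+Y_2,\quad\operatorname{Shift}_{\alpha_r}(X_1,Y_1),\quad\operatorname{Shift}_{1-\alpha_r}(Y_2,X_2).\tag{4.11}$$
Property (3) is clear.

For (1), associate with each profile $X$ the array $c\mapsto\mu_X(\{\omega(c)\})$. Consider (4.11), and put $t=\omega(c)$ and $t'=\omega(c+\chi_r)$. We apply Lemma 4.8(1). If $t<1-\alpha_r$, then $\mu_{X_2}(\{t\})=\mu_{Y_2}(\{t'\})=0$ and $\mu_{Y_1}(\{t'\})=\mu_{X_1}(\{t\})$. If $t>1-\alpha_r$, the same holds with the subscripts $1$ and $2$ of $X,Y$ exchanged. In both cases $\mu_Y(\{t'\})=\mu_X(\{t\})$. Hence $Y$ represents $S_rA$, and the arrays solve $\mathcal A$.

For (2), represent $A$ by the measure with an atom of mass $A(c)$ at each $\omega(c)$. In (4.11), let $X_1$ and $X_2$ carry the parts of this measure below and above $1-\alpha_r$. Let $Y_1$ and $Y_2$ carry their translates by $\alpha_r$ and $\alpha_r-1$. Lemma 4.8(2) supplies the remaining unknowns. □

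#### 4.2.5. Counter machines

A *two-counter machine* has finitely many states, including an initial state $q_0$ and two halting states, acc and rej. A configuration is a pair $(q,c)$ with $c\in\mathbb Z_+^2$. Each nonhalting state $q$ carries one instruction, for some $r\in\{1,2\}$, of one of two forms.

- [Increment]: increase $c_r$ by one and go to $q'$.
- [Branch]: if $c_r=0$, go to $q'$; otherwise decrease $c_r$ by one and go to $q''$.

The *run on input $\nu$* starts at $(q_0,(\nu,0))$. We use two standard consequences of the simulation of Turing machines by these machines [6, Chapter 14].

**(C1)** No algorithm halts on every machine, answers "yes" whenever its run on input $0$ accepts, and answers "no" whenever that run rejects.

**(C2)** There is a machine whose set of rejected inputs is undecidable.

Put $\varepsilon=1/36$. With a machine we associate the array system consisting of
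$$2F_1\le2\varepsilon\iota+S_2F_1,\qquad2F_2\le2\varepsilon\iota+S_1F_2,\qquad2F\le2F_1+S_1F,\qquad A_{\rm rej}=0,\tag{4.12}$$
the constraint
$$S_rA_q\le2A_{q'}\tag{4.13}$$
for each increment instruction, and the constraints
$$A_q\le A_q^0+S_rA_q^+,\quad A_q^0\le F_r,\quad A_q^+\le F,\quad A_q^0\le2A_{q'},\quad A_q^+\le2A_{q''}\tag{4.14}$$
for each branch instruction.

**Lemma 4.10.** *Consider the run on an input $\nu\in\mathbb Z_+$.*

(1) *If a solution of (4.12)–(4.14) has $A_{q_0}(\nu,0)>0$, then $A_q(c)>0$ at every configuration $(q,c)$ of the run. In particular, the run does not reject.*

(2) *If the run does not reject, there is a solution with $A_{q_0}(\nu,0)=\varepsilon2^{-\nu}$ in which every array has mass at most $4\varepsilon$. It is finitely supported if the run accepts.*

*Proof.* (1) The complement of $\{0\}\times\mathbb Z_+$ is closed under $c\mapsto c-\chi_2$. By (4.12), the supremum $s$ of $F_1$ on this complement satisfies $2s\le s$. Since $s$ is finite, $F_1$ is supported on $\{0\}\times\mathbb Z_+$. In the same way, $F_2$ is supported on $\mathbb Z_+\times\{0\}$, and $F$ on $\mathbb Z_+^2$.

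We argue by induction along the run. An increment preserves positivity by (4.13). Suppose that $A_q(c)>0$ at a branch instruction. If $c_r=0$, then $A_q^+(c-\chi_r)\le F(c-\chi_r)=0$, so $A_q^0(c)>0$ and $A_{q'}(c)>0$. If $c_r>0$, then $A_q^0(c)\le F_r(c)=0$, so $A_q^+(c-\chi_r)>0$ and $A_{q''}(c-\chi_r)>0$.

(2) Put $A_q(c)=\varepsilon2^{-\nu-s}$ if $(q,c)$ is first visited after $s$ steps, and $A_q(c)=0$ if it is never visited. Let $m\le\infty$ be the supremum of the counter values in the run. Put $F(c)=\varepsilon2^{-c_1-c_2}$ for $0\le c_1,c_2\le m$, and $F(c)=0$ elsewhere. Since $c_1+c_2\le\nu+s$ after $s$ steps, we have $A_q\le F$.

Let $F_r$ equal $F$ on $\{c_r=0\}$ and vanish elsewhere. At a branch instruction, let $A_q^0$ equal $A_q$ on $\{c_r=0\}$ and vanish elsewhere. Put $A_q^+(c)=A_q(c+\chi_r)$ for $c\in\mathbb Z_+^2$, and $A_q^+(c)=0$ otherwise.

The successor of a configuration first visited at time $s$ is first visited by time $s+1$. This gives the inequalities involving $2A_{q'}$ and $2A_{q''}$. The other constraints follow directly from the definitions. Every array is at most $F$, whose mass is at most $4\varepsilon$. If the run accepts, then $m$ is finite. □

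#### 4.2.6. Proofs of Theorems 4.2, 4.3 and 4.4

It suffices to treat $n=3$. For larger $n$, append zero coordinates to the sample points. By Definition 2.2, restriction to a coordinate subspace preserves M♮-convexity, and so does adding variables on which the function does not depend. Both operations preserve closedness and polyhedrality.

*Proof of Theorems 4.2 and 4.3.* Given a machine, add the constraint $\varepsilon\iota\le A_{q_0}$ to (4.12)–(4.14). Apply Propositions 4.9 and 4.6, and clear the denominators of the sample values. This computes a data set $D\subset\mathbb Z^3\times\mathbb Z$.

The solution in Lemma 4.10(2), with $\nu=0$, is a small solution of this system. The two propositions and Lemma 4.10 therefore give the following statements about the run on input $0$.

- If it rejects, $D$ has no closed proper M♮-convex interpolant.
- If it does not reject, $D$ has a finite-valued M♮-convex interpolant.
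- If it accepts, $D$ has a polyhedral M♮-convex interpolant.
- If it visits infinitely many configurations, $D$ has no polyhedral M♮-convex interpolant.

A machine that increments its first counter forever proves Theorem 4.2. The first and third statements, together with (C1), prove Theorem 4.3. □

*Proof of Theorem 4.4.* Fix a machine as in (C2), and let $\mathcal R$ be its set of rejected inputs. For $t=2^{-\nu}$, add to (4.12)–(4.14) the constraints
$$8I_1=8\varepsilon\iota+S_1I_1,\qquad4I_2=4\varepsilon t\,\iota+S_1I_2,\qquad2I_3=2\varepsilon t^2\iota+S_1I_3,$$
$$9I_2\le A_{q_0}+4I_1+4I_3.$$
The three equations have unique summable solutions. They vanish outside $\mathbb Z_+\times\{0\}$, and their values at $(j,0)$ are $\varepsilon8^{-j}$, $\varepsilon t4^{-j}$ and $\varepsilon t^22^{-j}$, respectively. Hence
$$(9I_2-4I_1-4I_3)(j,0)=\varepsilon t4^{-j}\left(9-4\cdot2^{\nu-j}-4\cdot2^{j-\nu}\right),$$
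which is positive exactly when $j=\nu$. The last constraint is therefore equivalent to $A_{q_0}(\nu,0)\ge\varepsilon8^{-\nu}$.

By Lemma 4.10, the system has no solution if $\nu\in\mathcal R$, and it has one if $\nu\notin\mathcal R$. That solution is small, since each side has mass at most $36\varepsilon=1$.

By Propositions 4.9(3) and 4.6(3), the resulting data sets share one set $\Omega\subset\mathbb Z^3$ of sample points. Their value vectors are $v(2^{-\nu})$ for a polynomial map $v:\mathbb R\to\mathbb R^\Omega$ with rational coefficients. Parts (1) and (2) of these propositions give
$$v(2^{-\nu})\in V(\Omega)\iff\nu\notin\mathcal R.$$
Since $V(\Omega)$ is invariant under positive scaling, membership of integer vectors in it is undecidable.

If $V(\Omega)$ were semialgebraic, then $\{t\mid v(t)\in V(\Omega)\}$ would be a finite union of points and intervals. The set $\mathcal R$ would then be finite or cofinite, contradicting its undecidability. □
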